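# Global Optimality in Model-based Bandit and Reinforcement Learning with Deep Networks: Randomize the Noise Amplitude

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Yang and Ma (2021) showed that maximizing even one neuron can take exponentially many samples, and therefore studied convergence to local maxima. Their lower bound confines exploration to the unit ball, whereas their algorithm may play any action. We show that with this freedom, deep networks with smooth activations and bounded norms can be optimized *globally*, from noisy feedback, at nearly the rate of supervised learning. The algorithm plays Gaussian noise of random amplitude, fits the model by least squares, and plans in the fitted model. For bandits it needs $\epsilon^{-2-o(1)}\log|\Theta|$ samples, where $\Theta$ is the model class, with no further dependence on dimension or width. We determine the factor $\epsilon^{-o(1)}$ up to a constant in the exponent, and find the exact degree of smoothness at which polynomial sample complexity ends. For reinforcement learning with stable analytic dynamics, the method finds a globally $\epsilon$-optimal deterministic policy in $\mathrm{poly}(H/\epsilon)\log|\Theta|$ episodes, with no assumption on coverage, excitation or Eluder dimension.

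## 1 Introduction

Model-based deep reinforcement learning (RL) fits a neural network to observed transitions and optimizes a policy against it. Supervised learning controls the average error of the network on the data. The planner, however, searches over all actions, so it is exposed to the worst-case error.

Dong, Yang and Ma (2021) made this difficulty precise. A single ReLU neuron can vanish outside an exponentially small cap of the unit ball. Finding its maximum then takes exponentially many samples, and its Eluder dimension is exponential. They asked instead for *local* maxima, at a cost that depends only on the complexity of the model class. Their algorithm achieves this for noiseless bandits, and for RL with deterministic dynamics and stochastic policies. Noisy rewards and deterministic policies were left open.

Their negative and positive results concern different settings. The lower bounds allow only actions in the unit ball. Their neural network example allows all of $\mathbb R^d$, and a known penalty keeps the optimum in the ball. In the second setting, the original question remains:

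> Can we find the *global* optimum of a deep model with a number of samples governed only by the complexity of the model class?

Gaussian noise finds a single neuron easily. Depth is the obstacle. A deep network can compute $\|a\|^2/d$, recognize a Gaussian input, and switch itself off there. We show that a smooth network of bounded norm cannot hide from all noise amplitudes at once.

**Theorem 1.1 (informal version of Theorems 3.1 and 5.1).** Let the reward belong to a class $\Theta$ of networks of any depth and width, with analytic activations such as tanh or GELU. Suppose a product $L$ of their layer norms is bounded. Then a globally $\epsilon$-optimal action can be found from
$$\frac{\log|\Theta|}{\epsilon^2}\cdot\exp\Big(O\big(L^2+(L\log(1/\epsilon))^{2/3}\big)\Big)=\epsilon^{-2-o(1)}\log|\Theta|$$
noisy samples. For rewards of this smoothness, no algorithm can improve the term $(L\log(1/\epsilon))^{2/3}$ by more than a constant factor.

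For infinite classes, a covering number replaces $|\Theta|$. The full theorem has the following consequences.

1. **Networks with $N$ parameters** need $\widetilde O(N)\,\epsilon^{-2-o(1)}$ samples. Replacing an analytic reward by a polynomial would cost $d^{O(\log(1/\epsilon))}$ samples.
2. **Smoothed ReLU activations** obey the same bound. This includes versions of the hard instance above, for which exploration inside the ball takes $e^{\Omega(d)}$ samples.
3. **The two-layer example of Dong, Yang and Ma**, with sigmoid activation, needs $\mathrm{poly}(1/\epsilon)\log d$ samples at any width. Their guarantee is noiseless, and is local unless the reward is concave. Ours is global, allows noise, and extends to any fixed depth.

The approach also applies to RL, where states cannot be queried directly.

**Theorem 1.2 (informal version of Theorem 4.3).** Let the dynamics and reward be analytic deep networks of bounded norm, and let the dynamics be stable. Then $\mathrm{poly}(H/\epsilon)\log|\Theta|$ episodes of length $H$ suffice to find a globally $\epsilon$-optimal deterministic policy. The bound is independent of the state and action dimensions. It holds uniformly over the level of process noise, down to zero.

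To our knowledge, these are the first polynomial guarantees of global optimality for networks of arbitrary depth that need no identifiability, concavity or coverage condition.

**Why a random amplitude helps.** Fix an action $x$ and draw a Gaussian direction $Z$. Although $\|Z\|\approx\sqrt d$, a network of bounded norm varies at unit speed along the line $x+tZ$. Its value at $t=0$ can therefore be interpolated from its values at $|t|\ge\delta$. For those $t$, the point $x+tZ$ is statistically comparable to $tZ$, which does not depend on $x$. Small error on noise of all amplitudes thus forces small error at every $x$.

The results have limits. The dependence on $L$ is exponential, exploration leaves the set in which we compete, and RL needs stability or process noise. Section 5 shows that none of these can simply be removed. The unsmoothed ReLU is not covered. All guarantees are statistical, since fitting and planning may be computationally hard.

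**Organization.** Section 2 gives the setup. Sections 3 and 4 treat bandits and RL, and Section 5 states the lower bounds. The main inequality is proved in Section 3.2. The remaining proofs are in Appendices A–C, with helper lemmas in Appendix D.

## 2 Problem Setup and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $Z$ is a standard Gaussian vector, and $U$ is an independent uniform variable on $[0,1]$. In any dimension, $\nu$ denotes the law of $UZ$, and $\|f\|_\nu^2=\mathbb E\|f(UZ)\|^2$. We write $\partial_z^jf(x)$ for the $j$-th derivative of $t\mapsto f(x+tz)$ at $0$. The letter $C$ denotes universal constants. As usual, we assume that the maximizers we use exist and can be chosen measurably.

### 2.1 Nonlinear Bandit with Noisy Reward

An action $a\in\mathbb R^d$ has mean reward $\eta(\theta^\star,a)=f_{\theta^\star}(a)-c(a)$. The cost $c$ is known and $\theta^\star\in\Theta$ is unknown. Observations carry independent Gaussian noise of variance at most one.

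The learner may play any action. It competes with a known subset $\mathcal A$ of the unit ball. The *suboptimality* of $\hat a\in\mathcal A$ is $\max_{a\in\mathcal A}\eta(\theta^\star,a)-\eta(\theta^\star,\hat a)$. For example, let $f_{\theta^\star}$ be 1-Lipschitz and $c(a)=\|a\|^2/2$. Then the unit ball contains the maximizer over $\mathbb R^d$.

Fix a finite $\Theta_0\subseteq\Theta$ whose functions form an $\alpha$-cover of the class in $\|\cdot\|_\nu$. We measure complexity by the ordinary regression rate
$$\mathfrak r_n=\Big(\frac{\log|\Theta_0|}{n}+\alpha^2\Big)^{1/2}.\tag{1}$$
For a finite class, $\mathfrak r_n=\sqrt{\log|\Theta|/n}$.

### 2.2 Reinforcement Learning

An episode has $H$ steps. The state $s_1\in\mathbb R^q$ has a known distribution, and
$$s_{h+1}=T_{\theta^\star}(s_h,a_h)+\sigma\xi_h,\qquad T_\theta(s,a)=As+F_\theta(s,a).$$
The $\xi_h$ are independent standard Gaussian vectors. The matrix $A$ and the level $\sigma\in[0,1]$ are known, and either may be zero.

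The mean reward is $r_{\theta^\star}(s,a)-c(s,a)$, observed with noise as above. The known cost $c$ is 1-Lipschitz in $s$ and lies in $[0,1]$ for $a\in\mathcal A$. We call $M_\theta=(F_\theta,r_\theta)$ the model.

A policy maps state histories to actions, possibly at random. It is *admissible* if its actions lie in $\mathcal A$. Suboptimality is measured against the largest expected return of any admissible policy.

### 2.3 Regular Functions and Deep Networks

**Definition 2.1.** Let $L,\beta\ge1$. A smooth function $f$ on $\mathbb R^d$ with $\|f\|\le1$ is *$(L,\beta)$-regular* if, for each $j\ge1$,
$$\Pr\Big[\sup_x\|\partial_Z^jf(x)\|\le L^j(j!)^\beta\Big]\ge\tfrac34 .$$

This is a Gevrey condition along Gaussian directions. The case $\beta=1$ corresponds to analytic functions. Every $\beta>1$ allows functions that vanish on open sets.

Consider the network $f=u_D$ defined by $u_1=W_1a+b_1$ and $u_{l+1}=W_{l+1}\phi(u_l)+b_{l+1}$. Suppose that, for some $K\ge1$,
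$$\sup|\phi^{(k)}|\le K^k(k!)^\beta\qquad\text{for all }k\ge1.\tag{2}$$
By Cauchy's estimate, (2) holds with $\beta=1$ whenever $\phi'$ is bounded and holomorphic on a strip. This covers tanh, sigmoid, softplus, GELU and SiLU. For any $\beta>1$, it also holds for an activation that equals ReLU outside $[-1,1]$: convolve ReLU with the normalized bump function of Appendix A.1.

**Proposition 2.2.** Suppose (2) holds and $\|f\|\le1$. The widths and biases are arbitrary.

(i) Let $P=\prod_{l=2}^D2K\max(1,\|W_l\|_{\rm op})$. Then $f$ is $(L,\beta)$-regular with $L=\max(1,2P\|W_1\|_{\rm F})$.

(ii) Suppose $f$ is scalar and $b\ge1$. If the rows of $W_1$ have $\ell_2$ norm at most $b$, and the rows of the other layers have $\ell_1$ norm at most $b$, then $f$ is $(7b(2Kb)^{D-1},\beta+\frac12)$-regular.

All our bounds are expressed through
$$\Psi_\beta(L,m)=(Lm^\beta)^{2/3}+(Lm^{\beta-1})^2,$$
where $m$ should be read as $\log(1/\epsilon)$. For fixed $L$, we have $\Psi_\beta=o(m)$ exactly when $\beta<3/2$, and $\Psi_{3/2}=O(L^2m)$.

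## 3 Model-based Algorithm for Nonlinear Bandit

**Algorithm 1 (random-amplitude exploration).**

1. Play $n$ independent actions $a_t\sim\nu$. Let $y_t$ be the observed reward plus $c(a_t)$.
2. Compute $\hat\theta\in\arg\min_{\theta\in\Theta_0}\sum_t(f_\theta(a_t)-y_t)^2$.
3. Return $\hat a\in\arg\max_{a\in\mathcal A}\eta(\hat\theta,a)$.

The algorithm uses no confidence sets, and its exploration does not depend on $L$ or $\beta$.

**Theorem 3.1.** Suppose every $f_\theta$ is $(L,\beta)$-regular. For every integer $m\ge1$, the expected suboptimality of Algorithm 1 is at most
$$4e^{-m}+e^{C\Psi_\beta(L,m)}\,\mathfrak r_n .$$

Take $m=\lceil\log(8/\epsilon)\rceil$ and a finite class. Then $\epsilon^{-2}e^{O(\Psi_\beta(L,m))}\log|\Theta|$ samples give expected suboptimality $\epsilon$. For fixed $L$, this is $\epsilon^{-2-o(1)}\log|\Theta|$ when $\beta<3/2$, and it is polynomial when $\beta=3/2$.

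If also $0\le c\le1$ and $\beta<3/2$, committing to $\hat a$ after $T^{2/3}(\log|\Theta|)^{1/3}$ rounds gives global regret $T^{2/3+o(1)}(\log|\Theta|)^{1/3}$ over $T$ rounds.

The theorem rests on an inequality that converts average error into uniform error. It holds in every input and output dimension.

**Theorem 3.2.** Let $L,R,\beta\ge1$, and let $m\ge1$ be an integer. Suppose $f$ is $C^m$ and
$$\Pr\Big[\sup_x\|\partial_Z^mf(x)\|\le L^m(m!)^\beta\Big]\ge p>0 .$$
Then
$$\sup_{\|x\|\le R}\|f(x)\|\le e^{-m}+p^{-1}e^{C\Psi_\beta(LR,m)}\|f\|_\nu .$$

### 3.1 Instantiations of Theorem 3.1

Details are in Appendix B.3.

**Deep networks with $N$ parameters.** At fixed depth, polynomially bounded parameters can be discretized with $\log|\Theta_0|=\widetilde O(N)$. Proposition 2.2(i) then gives $\widetilde O(N)\epsilon^{-2-o(1)}$ samples for bounded $L$ and any $\beta<3/2$.

**Networks of unlimited width.** Fix the depth and a bounded activation satisfying (2) with $\beta=1$. Bound all biases and all row $\ell_1$ norms by a constant. Proposition 2.2(ii) applies with index $3/2$, and $\mathrm{poly}(1/\epsilon)\log(2d)$ samples suffice. Depth two with $c(a)=\|a\|^2/2$ is the example in Section 3.1 of Dong, Yang and Ma, specialized to such activations.

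**Misspecified models.** Suppose the true function is bounded by one and is only uniformly $\zeta$-close to some $f_\theta$. Theorem 3.1 then holds with $\mathfrak r_n+\zeta$ in place of $\mathfrak r_n$. For $\beta<3/2$, the limiting error is $\zeta^{1-o(1)}$ in every dimension.

**Networks of large norm.** For large $L$, we obtain a local guarantee whose cost does not depend on $L$.

**Corollary 3.3.** Let $\Theta$ be a finite $(L,\beta)$-regular class with $\beta<3/2$, and let $c=0$. From $\epsilon^{-3-o(1)}\log|\Theta|$ noisy samples, one can find $\hat a$ with
$$\mathbb E\Big[\max_{\|a-\hat a\|\le1/L}f_{\theta^\star}(a)-f_{\theta^\star}(\hat a)\Big]\le\epsilon .$$

Under their smoothness assumption, such a point is an approximate local maximum in the sense of Dong, Yang and Ma. This answers their question about noisy rewards for regular classes.

### 3.2 Proof of Theorem 3.2

The first step is that a polynomial can be interpolated cheaply across a short gap.

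**Lemma 3.4.** Let $P$ be a vector-valued polynomial of degree less than $m$. Let $0<\delta\le r/2$, and let $t$ be uniform on $\{\delta\le|t|\le r\}$. Then
$$\|P(0)\|\le m^2e^{2m\delta/r}\,\mathbb E_t\|P(t)\|.$$

*Proof.* By projecting on the direction of $P(0)$, we may assume that $P$ is scalar. Write its even part as $Q(t^2)$, where $\deg Q\le m/2$.

Chebyshev's extremal inequality states that a polynomial of degree $k$ bounded by one on $[-1,1]$ is at most $(|y|+\sqrt{y^2-1})^k$ in absolute value at any real $|y|\ge1$ (Rivlin, 1990). Transferred to $[\delta^2,r^2]$, it gives
$$|Q(0)|\le\Big(\frac{r+\delta}{r-\delta}\Big)^{m/2}S\le e^{2m\delta/r}S,\qquad S=\max_{\delta\le t\le r}|Q(t^2)|.$$
The polynomial $t\mapsto Q(t^2)$ has degree less than $m$. Expand it in Legendre polynomials on $[\delta,r]$. Cauchy–Schwarz and $\sum_{k<m}(2k+1)=m^2$ give
$$S^2\le m^2\,\mathbb E_tQ(t^2)^2\le m^2S\,\mathbb E_t|P(t)|.\qquad\square$$

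*Proof of Theorem 3.2.* Set
$$r=\frac{1}{e^4Lm^{\beta-1}},\qquad\delta=\min\Big\{\frac r2,\Big(\frac{R^2r}{m}\Big)^{1/3}\Big\}.$$
Fix $x$ with $\|x\|\le R$, and let $z$ satisfy the derivative bound. On $[-r,r]$, the function $t\mapsto f(x+tz)$ differs from its Taylor polynomial of degree $m-1$ by at most
$$(rL)^m(m!)^{\beta-1}\le e^{-4m}.$$
Since $m^2e^{2m\delta/r}e^{-4m}\le e^{-m}$, Lemma 3.4 gives
$$\|f(x)\|\le e^{-m}+m^2e^{2m\delta/r}\,\mathbb E_t\|f(x+tz)\|.$$
Such $z$ have Gaussian measure at least $p$. Averaging over them yields
$$\|f(x)\|\le e^{-m}+p^{-1}m^2e^{2m\delta/r}\,\mathbb E_t\mathbb E_Z\|f(x+tZ)\|.\tag{3}$$

The likelihood ratio of $\mathcal N(x,t^2I)$ to $\mathcal N(0,t^2I)$ has second moment $e^{\|x\|^2/t^2}$. By Cauchy–Schwarz,
$$\mathbb E_Z\|f(x+tZ)\|\le e^{\|x\|^2/(2t^2)}\big(\mathbb E_Z\|f(tZ)\|^2\big)^{1/2}.\tag{4}$$
The variable $|t|$ lies in $[\delta,1]$ and has density at most $2/r$. Hence the last term of (3) is at most
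$$p^{-1}m^2\sqrt{2/r}\,\exp\Big(\frac{2m\delta}{r}+\frac{R^2}{2\delta^2}\Big)\|f\|_\nu .$$
By the choice of $\delta$, the exponent is at most $\frac52(Rm/r)^{2/3}+2(R/r)^2\le C\Psi_\beta(LR,m)$. Finally, $\log(m^2\sqrt{2/r})\le C(Lm^\beta)^{2/3}$. $\square$

## 4 Model-based Reinforcement Learning

A good policy may visit states that exploration never visits, and the two state distributions may be mutually singular. We therefore treat the model error at step $h$ as a function of the *preceding actions*, with the process noise held fixed. Theorem 3.2 bounds this function on all admissible action sequences at once, and hence under every feedback policy.

**Assumption 4.1 (smooth model).** For each $\theta$ there is a seminorm $|\cdot|_\theta$ on $\mathbb R^d$ with $\Pr[|Z|_\theta\le L]\ge3/4$. For all $k\ge0$, all $(s,a)$ and all directions $(u_i,v_i)$,
$$\big\|D^kM_\theta(s,a)[(u_1,v_1),\dots,(u_k,v_k)]\big\|\le(k!)^\beta\prod_{i=1}^k\big(L\|u_i\|+|v_i|_\theta\big).$$

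The networks of Proposition 2.2(i), with input $(s,a)$ and first layer $[W_s\ W_a]$, satisfy this with $L=\max(1,eP\|W_s\|_{\rm op},2eP\|W_a\|_{\rm F})$; see Appendix B.1.

**Assumption 4.2 (stability).** There are $\kappa\ge1$ and $\rho\in(0,1)$ such that, for all $\theta$, all $j$ and all sequences of states and actions,
$$\|\partial_sT_\theta(s_j,a_j)\cdots\partial_sT_\theta(s_1,a_1)\|_{\rm op}\le\kappa\rho^j.$$
We write $G=\kappa/(1-\rho)$.

This holds, for example, when each $T_\theta$ is a $\rho$-contraction in the state.

**Algorithm 2 (random-amplitude exploration for RL).**

1. In each of $n$ episodes, draw an amplitude $U$ and a uniform starting step $i\in[H]$. Play $a_l=0$ for $l<i$ and $a_l=UZ_l$ for $l\ge i$, with independent Gaussian $Z_l$.
2. From each episode, record one independently and uniformly chosen step $h$. Its input is $(s_h,a_h)$. Its label consists of $s_{h+1}-As_h$ and the observed reward plus $c(s_h,a_h)$.
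3. Fit $M_{\hat\theta}$ by least squares over $\Theta_0$. Return an optimal deterministic admissible policy for $M_{\hat\theta}$.

Let $\mathcal D_\theta$ be the law of a recorded input when the true parameter is $\theta$. In this section, $\mathfrak r_n$ is defined by (1), with the cover taken in the norm $\sup_\theta\|\cdot\|_{L^2(\mathcal D_\theta)}$.

**Theorem 4.3.** For every integer $m\ge1$, the expected suboptimality of Algorithm 2 satisfies the following bounds.

(a) *Stable dynamics.* Under Assumptions 4.1 and 4.2, for any $\sigma\in[0,1]$, it is at most
$$CL^2G^2H\Big(e^{-m}+H\exp\big(CL^6G^5m^{2\beta-1}\big)\,\mathfrak r_n\Big).$$

(b) *Noisy dynamics.* Suppose $A=0$, $\sigma>0$, and every map $a\mapsto M_\theta(s,a)$ is $(L,\beta)$-regular. With no stability or smoothness in the state, it is at most
$$\frac{CH^2}{\sigma}\Big(e^{-m}+H\exp\big(2\sigma^{-2}+C\Psi_\beta(L,m)\big)\,\mathfrak r_n\Big).$$

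For a finite class and $\beta=1$, part (a) gives sample complexity
$$(CLGH/\epsilon)^{O(L^6G^5)}\log|\Theta|.$$
For $\beta>1$ it is quasi-polynomial and still free of the dimensions. For $\beta<3/2$, part (b) gives $e^{O(1/\sigma^2)}(H^3/\epsilon)^{2+o(1)}\log|\Theta|$.

**Comparison with virtual ascent.** The RL theorem of Dong, Yang and Ma finds a local maximum within a parametric family of stochastic policies. It assumes that the value function and its first two policy derivatives are Lipschitz in the state. Theorem 4.3 instead makes assumptions on the model, and competes with all admissible policies. Under these assumptions, it settles their question about deterministic policies.

## 5 Lower Bounds

In this section, the reward noise is standard Gaussian and $c=0$. For bandits, $\mathcal A$ is the unit ball. Algorithms may be adaptive and randomized.

**Optimality of the rate.**

**Theorem 5.1.** For each $\beta\ge1$ there is $c_\beta>0$ with the following property. Let $L\ge1$ and $m\ge1/c_\beta$. If $\beta=1$, assume also $m\ge L^2$. Then there is an $(L,\beta)$-regular class with $\log|\Theta|\le d\le\mathrm{poly}(L,m)$ on which worst-case expected suboptimality below $e^{-m}/8$ requires
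$$n\ge c_\beta\,e^{2m}\exp\big(c_\beta\Psi_\beta(L,m)\big).$$
This holds even if every action in $\mathbb R^d$ may be played.

The factor $e^{C\Psi_\beta}$ in Theorem 3.1 is thus optimal up to the constant $C$. In particular, for fixed $L$, **all $(L,\beta)$-regular classes have sample complexity $\mathrm{poly}(1/\epsilon,\log|\Theta|)$ if and only if $\beta\le3/2$.** The lower bound concerns regular classes in general. A particular activation might admit a better rate.

**Exploration must leave the ball.** Part (i) below is the construction of Dong, Yang and Ma with a smoother neuron. Part (ii) is similar to the polynomial lower bounds of Huang et al. (2021a).

**Theorem 5.2.** Suppose only actions in the unit ball may be played, and $d$ is sufficiently large. There are $(L,\beta)$-regular classes of $2^d$ functions, with $L$ depending only on $\beta$, such that:

(i) for $\beta>1$, a sufficiently small constant suboptimality requires $e^{\Omega(d)}$ samples;

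(ii) for $\beta=1$ and any fixed even $j\ge4$, suboptimality below $e^{-2j}/8$ requires $\Omega((d/2j)^j)$ samples.

**Stability cannot be dropped.**

**Theorem 5.3.** The bounds of Theorem 5.2, with $d=H-1$ and divided by $H^2$, hold for the number of episodes in RL problems with scalar actions and $\sigma=0$. These problems satisfy Assumption 4.1, and the inequality of Assumption 4.2 with $\kappa=\rho=1$. The learner may play any real action.

## 6 Additional Related Work

Global guarantees for neural rewards have mostly relied on shallow structure. Huang et al. (2021a) study polynomial rewards, and Rajaraman et al. (2024) study a single ridge function. Xu et al. (2024) treat two-layer ReLU networks with unit output weights and separated neurons. Huang et al. (2021b) use Gaussian exploration and parameter recovery for well-conditioned two-layer networks, given a generative model. Foster et al. (2021) give a general complexity measure for interactive learning, which must be bounded separately for each class.

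Dong and Ma (2023) identify uniform recovery as a route to global optimality. They prove a polynomial bound for Gaussian random fields, and rule one out for infinitely wide ReLU networks on the sphere. For very smooth functions without a model class, Vybíral (2014) obtains quasi-polynomial bounds. Hao, Lattimore and Wang (2020) show that a well-spread exploration distribution removes the polynomial dependence on dimension in sparse linear bandits.

Finite-sample results for nonlinear control typically assume known features (Kakade et al., 2020), generalized linear dynamics (Foster, Rakhlin and Sarkar, 2020), or persistent excitation (Muehlebach, He and Jordan, 2025).

Recovering a worst-case value from a random line is the idea of random self-reduction (Beaver and Feigenbaum, 1990; Lipton, 1991). Gaussian versions for polynomials appear in Aaronson and Arkhipov (2013) and Arora et al. (2023). Demanet and Townsend (2019) study stable extrapolation in one variable. Kalavasis, Zadik and Zampetakis (2024) prove transfer inequalities for low-degree polynomials. Theorem 3.2 belongs to this line of work. Its new features are that the loss is dimension-free and subpolynomial, and that it applies to deep networks and to their trajectories.

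## 7 Conclusion

For smooth deep models of bounded norm, regression on noise of random amplitude is enough for global optimality. Three questions remain.

1. Is Theorem 4.3(a) polynomial for all $\beta\le3/2$? What is the best dependence of its exponent on $L$ and $G$?
2. Can the lower bound of Theorem 5.1 be realized by networks with a standard activation such as tanh?
3. Can a stabilizing feedback be learned along the way, so that stabilizability replaces stability?

## References

- S. Aaronson and A. Arkhipov. The computational complexity of linear optics. *Theory of Computing*, 2013.
- V. Arora, A. Bhattacharyya, N. Fleming, E. Kelman and Y. Yoshida. Low degree testing over the reals. *SODA*, 2023.
- D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 2019.
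- K. Dong and T. Ma. Toward $L_\infty$-recovery of nonlinear functions: a polynomial sample complexity bound for Gaussian random fields. arXiv:2305.00322, 2023.
- K. Dong, J. Yang and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. arXiv:2102.04168, 2021.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Rakhlin and T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. *L4DC*, 2020.
- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021a.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Going beyond linear RL: sample efficient neural function approximation. arXiv:2107.06466, 2021b.
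- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- A. Kalavasis, I. Zadik and M. Zampetakis. Transfer learning beyond bounded density ratios. Preprint, 2024.
- R. Lipton. New directions in testing. In *Distributed Computing and Cryptography*, 1991.
- M. Muehlebach, Z. He and M. Jordan. The sample complexity of online reinforcement learning: a multi-model perspective. arXiv:2501.15910, 2025.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*, 2024.
- T. Rivlin. *Chebyshev Polynomials*. Wiley, 1990.
- G. J. van der Maas. A simplified calculation for Dolph–Tchebycheff arrays. *Journal of Applied Physics*, 1954.
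- J. Vybíral. Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. *Journal of Complexity*, 2014.
- K. Xu, H. Bastani, S. Goel and O. Bastani. Stochastic bandits with ReLU neural networks. arXiv:2405.07331, 2024.

## A Missing Proofs in Section 5

Let $v$ be uniform on $\Theta=\{\pm d^{-1/2}\}^d$. Hoeffding's inequality gives
$$\Pr[\langle v,a\rangle\ge1/2]\le\exp\big(-d/(8\|a\|^2)\big).\tag{5}$$

**Lemma A.1.** Suppose $f_v(v)\ge\epsilon/2$ for all $v$. Suppose also that $\mathbb E_vf_v(a)^2\le\epsilon^2\omega$ for every action that may be played or returned, where $\omega\le1/100$. If $n\le1/(10\epsilon^2\omega)$, every algorithm has expected suboptimality at least $\epsilon/8$ for some $v$.

*Proof.* Let $\mathbb P_v$ be the law of the interaction and the output under $f_v$. Let $\mathbb P_0$ be the law under zero mean reward. The chain rule gives $\mathbb E_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le n\epsilon^2\omega/2$. By Pinsker's inequality, the average total variation distance is at most $0.16$.

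Markov's inequality gives $\mathbb E_v\mathbb P_0[f_v(\hat a)\ge\epsilon/4]\le16\omega\le0.16$. So for some $v$, the event $f_v(\hat a)<\epsilon/4$ has $\mathbb P_v$-probability at least $1/2$. $\square$

### A.1 Proof of Theorem 5.1

Put $\epsilon=e^{-m}$ and
$$y_v(a)=\big(a/\sqrt d,\ \langle v,a\rangle-1\big)\in\mathbb R^{d+1}.$$
We take $f_v=\psi\circ y_v$, where $\psi$ is concentrated in a ball of radius $r\le1/2$.

The linear part of $y_v$ has squared Frobenius norm $2$. It therefore maps $Z$ to a vector of norm at most $3$ with probability at least $3/4$. Consequently, $f_v$ is $(L,\beta)$-regular if $|\psi|\le1$ and
$$|\partial_u^j\psi|\le(L/3)^j(j!)^\beta\qquad\text{for all unit }u\text{ and all }j\ge1.\tag{6}$$
Moreover, $\|y_v(a)\|<r$ forces $\|a\|<r\sqrt d$ and $\langle v,a\rangle>1/2$. By (5), every $a\in\mathbb R^d$ satisfies
$$\Pr_v[\|y_v(a)\|<r]\le e^{-1/(8r^2)}.\tag{7}$$
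We give one construction for each term of $\Psi_\beta$.

**First term.** Let $\Omega=(L/3)(m/\beta)^\beta$ and $r=\Omega^{-1/3}$. We use a radial form of the window of van der Maas (1954):
$$\psi(y)=\epsilon\,\frac{\cos\big(\Omega\sqrt{\|y\|^2-r^2}\big)}{\cosh(\Omega r)}.$$
On each unit-speed line, this is an entire function of exponential type $\Omega$, bounded by $\epsilon$ on the real axis. Bernstein's inequality states that the $j$-th derivative of such a function is at most $\epsilon\Omega^j$ (Boas, 1954, Chapter 11). Since $(m/\beta)^j/j!\le e^{m/\beta}$, condition (6) follows.

Take $d=\lceil4\Omega^2\rceil$. We have $\psi(0)=\epsilon$ and $\|y_v(v)\|=d^{-1/2}$, so $f_v(v)\ge\epsilon/2$. Outside the ball of radius $r$, we have $|\psi|\le2\epsilon e^{-\Omega r}$. By (7), for large $m$ Lemma A.1 applies with $\omega=5\exp(-\Omega^{2/3}/8)$.

**Second term, for $\beta>1$.** Let $\gamma=1/(\beta-1)$ and $w=1-\|y\|^2/r^2$. Define
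$$\psi(y)=\exp(-mw^{-\gamma})\ \text{ if }w>0,\qquad\psi(y)=0\ \text{ otherwise.}$$
Suppose $w>0$, and let $b\le1$. Replace $y$ by $y+tu$, with $u$ a real unit vector and $t$ complex, $|t|\le brw$. The holomorphic continuation $w'$ of $w$ satisfies $|w'-w|\le3bw$. If $b$ is small enough in terms of $\beta$, then $\operatorname{Re}(w')^{-\gamma}\ge w^{-\gamma}/2$. Cauchy's estimate gives
$$|\partial_u^j\psi(y)|\le\frac{j!}{(brw)^j}e^{-mw^{-\gamma}/2}\le\frac{j!}{(br)^j}\Big(\frac{2j}{e\gamma m}\Big)^{j/\gamma}\le(j!)^\beta\Big(\frac{C_\beta}{rm^{\beta-1}}\Big)^j.$$
The first bound tends to zero as $w\to0$, so $\psi$ is smooth. Condition (6) holds with $r=3C_\beta/(Lm^{\beta-1})$.

We have $0\le\psi\le\epsilon$, and $f_v(v)\ge\epsilon/2$ once $d\ge C'_\beta m/r^2$. By (7), Lemma A.1 applies with $\omega=e^{-1/(8r^2)}$ whenever $r$ is below a small constant.

Now use the construction for the larger term of $\Psi_\beta$. That term is at least $m^{2/3}$, so $r$ and $\omega$ are small enough when $m$ is large. If $\beta=1$ and $m\ge L^2$, the first term is the larger one. $\square$

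### A.2 Proof of Theorem 5.2

For (i), let $f_v(a)=\psi(\langle v,a\rangle-1)$. Here $\psi$ is the second function above, in one dimension, with $m=1$ and $r=1/2$. By (5), Lemma A.1 applies with $\epsilon=1/e$ and $\omega=e^{-d/8}$.

For (ii), let $f_v(a)=e^{-j}\sin^j\langle v,a\rangle$. The $k$-th derivative of $e^{-j}\sin^j$ is at most $e^{-j}j^k\le k!$, so $f_v$ is $(2,1)$-regular. For $\|a\|\le1$, comparison with Gaussian moments gives
$$\mathbb E_v\langle v,a\rangle^{2j}\le(2j-1)!!\,d^{-j}\le(j/d)^j.$$
Apply Lemma A.1 with $\epsilon=e^{-j}\sin^j1\ge e^{-2j}$ and $\omega=(2j/d)^j$. $\square$

### A.3 Proof of Theorem 5.3

Let the state lie in $\mathbb R^d$, with $s_1=0$ and $\mathcal A=[-1,1]$. Let $A$ shift the coordinates by one place and discard the last. Set
$$F(s,a)=\big(d^{-1/2}\sin(\pi a/2),0,\dots,0\big),\qquad r_v(s,a)=f_v(s),$$
with $f_v$ from Appendix A.2. Assumption 4.1 holds with $|a|_v=\pi|a|/2$ and a constant $L$. Also $\|A^k\|_{\rm op}\le1$ for all $k$.

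The state never leaves the unit ball, and an admissible policy can reach $s_H=v$. Rewards are nonnegative, so the optimal return is at least $\epsilon$.

Averaged over $v$, each episode contributes at most $H\epsilon^2\omega/2$ to the KL divergence. The squared expected return of any fixed policy has average at most $H^2\epsilon^2\omega$. The proof of Lemma A.1 therefore applies with $H^2\omega$ in place of $\omega$. $\square$

## B Missing Proofs in Sections 2 and 3

For a smooth curve $u(t)$ in a space with a norm or seminorm, and a fixed time $t$, write
$$[u]_j=\frac{\|u^{(j)}(t)\|}{(j!)^\beta},\qquad[u]=\sum_{j\ge1}[u]_j .$$
Lemma D.1 describes how these quantities behave under composition.

### B.1 Proof of Proposition 2.2

(i) Restrict the network to a line with direction $z$, where $P\|W_1z\|\le1$. Then $[u_1]\le1/P$.

The $k$-th derivative of the coordinatewise activation has multilinear norm at most $K^k(k!)^\beta$. By Lemma D.1, $[\phi(u)]\le2K[u]$ whenever $K[u]\le1/2$. The definition of $P$ guarantees this condition at each hidden layer, by induction, and gives $[f]\le1$.

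Rescaling $z$ yields, for every direction,
$$\|\partial_z^jf(x)\|\le(j!)^\beta(P\|W_1z\|)^j.\tag{8}$$
Finally, $\|W_1Z\|\le2\|W_1\|_{\rm F}$ with probability at least $3/4$, by Markov's inequality.

Polarization turns (8) into a multilinear bound at the cost of a factor $j^j/j!\le e^j$. This verifies Assumption 4.1 with $|v|_\theta=eP\|W_av\|$.

(ii) Fix $m$. Put $P=(2Kb)^{D-1}$ and $\lambda=1/(bP\sqrt m)$. For a scalar function $u$ of the input, use instead
$$[u]_j=(j!)^{-\beta}\,\Big\|\sup_x|\partial_{\lambda Z}^ju(x)|\Big\|_{L^{m/j}},\qquad[u]=\sum_{j=1}^m[u]_j,$$
where the $L^{m/j}$ norm is taken over $Z$. By Hölder's inequality, Lemma D.1 remains valid for these quantities. By Minkowski's inequality, a row of $\ell_1$ norm at most $b$ multiplies the largest bracket in a layer by at most $b$.

Each first-layer preactivation has $[u]\le\lambda b\sqrt m=1/P$. The same induction gives $[f]\le1$. Since $m^m\le e^mm!$,
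$$\mathbb E\sup_x|\partial_Z^mf(x)|\le(bP\sqrt m)^m(m!)^\beta\le(bP\sqrt e)^m(m!)^{\beta+1/2}.$$
Markov's inequality and $4\sqrt e\le7$ finish the proof. $\square$

### B.2 Proof of Theorem 3.1

For each $\theta$, the function $(f_\theta-f_{\theta^\star})/2$ satisfies the hypothesis of Theorem 3.2 with $p=1/2$. The suboptimality of $\hat a$ is therefore at most
$$2\sup_{\|a\|\le1}|f_{\hat\theta}(a)-f_{\theta^\star}(a)|\le4e^{-m}+4e^{C\Psi_\beta(L,m)}\|f_{\hat\theta}-f_{\theta^\star}\|_\nu .$$
By Lemma D.2, the last norm has expectation at most $\sqrt{11}\,\mathfrak r_n$. Since $\Psi_\beta\ge1$, constant factors can be absorbed into the exponential. $\square$

### B.3 Instantiations

**Unlimited width.** We use Maurey's sampling lemma (Pisier, 1981). In a Hilbert space, a convex combination of vectors of norm at most one lies within $k^{-1/2}$ of an average of $k$ of them.

Start with the $d$ coordinate functions and the constant function, together with their negatives and zero. Apply the lemma once per layer. Each layer multiplies the logarithm of the covering number by $O(\alpha^{-2})$, and the covering radius by a constant. Moving the centers into the class doubles the radius. Hence $\log|\Theta_0|=O(\alpha^{-2D}\log(2d))$.

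Since $e^{C\Psi_{3/2}(L,m)}=\mathrm{poly}(1/\epsilon)$, it suffices to take $\alpha=\mathrm{poly}(\epsilon)$ and $n=\mathrm{poly}(1/\epsilon)\log(2d)$.

**Misspecification.** Let $f_\theta$ be $\zeta$-close to the truth. Lemma D.2 does not require realizability, and gives $\mathbb E\|f_{\hat\theta}-f_\theta\|_\nu\le C(\mathfrak r_n+\zeta)$. Apply the argument of Appendix B.2 to $f_\theta$, and add $2\zeta$.

**Proof of Corollary 3.3.** Start at $a_0=0$. Given $a_k$, the functions $x\mapsto f_\theta(a_k+x/L)$ are $(1,\beta)$-regular. Run Algorithm 1 on them to accuracy $\epsilon/2$, and let $a_{k+1}$ be the resulting action.

Let $g(a)$ be the largest improvement in $f_{\theta^\star}$ within distance $1/L$ of $a$. Then
$$\mathbb Eg(a_k)\le\epsilon/2+\mathbb E[f_{\theta^\star}(a_{k+1})-f_{\theta^\star}(a_k)].$$
The differences telescope to at most $2$. A uniformly chosen one of the first $\lceil4/\epsilon\rceil$ iterates thus has $\mathbb Eg\le\epsilon$. $\square$

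To compare with derivative conditions, suppose the Hessian is bounded by $\zeta_2$ and is $\zeta_3$-Lipschitz. For every $0<t\le1/L$, Taylor's theorem gives
$$\|\nabla f_{\theta^\star}(a)\|\le\frac{g(a)}t+\frac{\zeta_2t}2,\qquad\lambda_{\max}\big(\nabla^2f_{\theta^\star}(a)\big)\le\frac{2g(a)}{t^2}+\frac{\zeta_3t}3 .$$

## C Missing Proofs in Section 4

Fix $\theta$, and put $\Delta=M_\theta-M_{\theta^\star}$ and $\|\Delta\|_{\mathcal D}=\|\Delta\|_{L^2(\mathcal D_{\theta^\star})}$. We bound the suboptimality of an optimal policy for $\theta$ by an affine function of $\|\Delta\|_{\mathcal D}$. Theorem 4.3 then follows by setting $\theta=\hat\theta$, because Lemma D.2 gives $\mathbb E\|\Delta\|_{\mathcal D}\le\sqrt{11}\,\mathfrak r_n$. Below, $\mathbb E^\pi$ denotes expectation in the true system under the policy $\pi$.

### C.1 From Model Error to Suboptimality

Let $V_h$ and $Q_h$ be the optimal admissible value functions of model $\theta$. Suppose each map $y\mapsto\mathbb EV_h(y+\sigma\xi)$ is $L_V$-Lipschitz. By telescoping, the true return of an admissible policy $\pi$ differs from
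$$\mathbb EV_1(s_1)+\sum_h\mathbb E^\pi[Q_h(s_h,a_h)-V_h(s_h)]$$
by at most $(1+L_V)\sum_h\mathbb E^\pi\|\Delta(s_h,a_h)\|$.

The sum in the display is nonpositive, and it vanishes for the greedy policy of $\theta$. That policy therefore has suboptimality at most
$$2(1+L_V)H\,\sup_{\pi,h}\mathbb E^\pi\|\Delta(s_h,a_h)\|,\tag{9}$$
where the supremum is over admissible policies.

### C.2 Proof of Theorem 4.3(a)

**Step 1: the value is Lipschitz.** With actions and noise fixed, Assumption 4.2 makes the state after $j$ steps a $\kappa\rho^j$-Lipschitz function of the starting state. The reward is $(L+1)$-Lipschitz in the state. The optimal value is the supremum of the expected return over admissible action sequences adapted to the noise. Hence $L_V\le(L+1)G$.

**Step 2: only recent actions matter.** Fix $h$, and put $\tau=\lceil m/(1-\rho)\rceil$ and $i=\max(1,h-\tau)$. Condition on $s_1$ and on all the process noise.

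For $x=(a_i,\dots,a_h)$, let $s_l(x)$ be the true state at step $l$ when the actions before step $i$ are zero. Define
$$\Phi(x)=\tfrac12\Delta(s_h(x),a_h).$$
Changing one action $a_l$ moves $s_{l+1}$ by at most $2$, and so moves $s_h$ by at most $2\kappa\rho^{h-l-1}$. Setting all actions before step $i$ to zero thus moves $s_h$ by at most $2G\rho^\tau\le2Ge^{-m}$.

The function $\Delta$ is $2L$-Lipschitz in the state. Every admissible trajectory therefore satisfies
$$\|\Delta(s_h,a_h)\|\le4LGe^{-m}+2\sup_{\|x\|\le\sqrt{\tau+1}}\|\Phi(x)\|.\tag{10}$$

**Step 3: smoothness does not deteriorate over time.** Let $b=1/(9LG)$ and $\Lambda=L/b^2=81L^3G^2$. Call $z=(z_i,\dots,z_h)$ *good* if $|z_l|_\theta\le L$ and $|z_l|_{\theta^\star}\le L$ for all $l$. A Gaussian direction is good with probability at least $2^{-(\tau+1)}$.

Along the line $x+tz/\Lambda$ with $z$ good, each action has velocity at most $b^2$ in both seminorms. We claim that $L[s_l]\le b$ for all $i\le l\le h$.

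The claim holds for $l=i$, because $s_i$ is constant. Suppose it holds up to $l$. Then $(s_l,a_l)$ has bracket at most $b+b^2\le2b$ in the seminorms of Assumption 4.1.

Let $J_l=\partial_sT_{\theta^\star}(s_l,a_l)$. In the expansion of Lemma D.1, separate the first-order term in the state:
$$s_{l+1}^{(j)}=J_ls_l^{(j)}+w_{l,j}.$$
The remainder consists of the first-order term in the action and the terms of order $k\ge2$. Thus
$$\sum_{j\ge1}\frac{\|w_{l,j}\|}{(j!)^\beta}\le b^2+\sum_{k\ge2}(2b)^k\le9b^2.$$
The same bound holds at all earlier steps. Unrolling the recursion with Assumption 4.2 gives $L[s_{l+1}]\le9LGb^2=b$, which proves the claim.

One more application of Lemma D.1 gives $[\Phi]\le\sum_{k\ge1}(2b)^k\le1$. So for every good $z$,
$$\sup_x\|\partial_z^m\Phi(x)\|\le\Lambda^m(m!)^\beta .$$

**Step 4: extrapolation.** Apply Theorem 3.2 to $\Phi$, with $R=\sqrt{\tau+1}$ and $p=2^{-(\tau+1)}$. We have $\tau+1\le3Gm$ and $(2\beta+1)/3\le2\beta-1$. Hence
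$$p^{-1}e^{C\Psi_\beta(\Lambda R,m)}\le\Gamma:=\exp\big(CL^6G^5m^{2\beta-1}\big).$$

With probability $H^{-2}$, an episode of Algorithm 2 starts its noise at step $i$ and records step $h$. On this event, $(a_i,\dots,a_h)$ has law $\nu$ and is independent of $s_1$ and the process noise. Averaging over the latter gives
$$4\,\mathbb E\|\Phi\|_\nu^2\le H^2\|\Delta\|_{\mathcal D}^2.$$
Together with (10), this shows that every admissible $\pi$ satisfies
$$\mathbb E^\pi\|\Delta(s_h,a_h)\|\le(4LG+2)e^{-m}+\Gamma H\|\Delta\|_{\mathcal D}.$$
Substituting this and Step 1 into (9) completes the proof. $\square$

### C.3 Proof of Theorem 4.3(b)

The range of $V_h$ has length at most $3H$. The laws $\mathcal N(y,\sigma^2I)$ and $\mathcal N(y',\sigma^2I)$ are within total variation distance $\|y-y'\|/(2\sigma)$. Hence $L_V\le2H/\sigma$.

Let $g(s)=\|\Delta(s,\cdot)\|_\nu$. At each state, Theorem 3.2 gives
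$$\sup_{a\in\mathcal A}\|\Delta(s,a)\|\le2e^{-m}+2e^{C\Psi_\beta(L,m)}g(s).$$
Let $\pi_0$ always play zero. The episodes that both start their noise and record at step $h$ show that $\mathbb E^{\pi_0}g(s_h)^2\le H^2\|\Delta\|_{\mathcal D}^2$.

For $h\ge2$, the law of $s_h$ under any policy is a mixture of laws $\mathcal N(y,\sigma^2I)$ with $\|y\|\le1$. Apply (4) to each pair of centers, and average over both mixtures. This gives
$$\mathbb E^\pi g(s_h)\le e^{2/\sigma^2}\big(\mathbb E^{\pi_0}g(s_h)^2\big)^{1/2}\le e^{2/\sigma^2}H\|\Delta\|_{\mathcal D}.$$
For $h=1$, the two laws coincide and the same bound holds. Now use (9). $\square$

## D Helper Lemmas

Both lemmas are standard.

**Lemma D.1 (composition).** Suppose $D^kF$ has multilinear norm at most $K^k(k!)^\beta$ for all $k\ge1$. Then
$$[F\circ u]_j\le\sum_{k=1}^jK^k\sum_{\substack{j_1+\dots+j_k=j\\j_i\ge1}}\prod_{i=1}^k[u]_{j_i}.$$
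In particular, the terms involving $D^kF$ contribute at most $(K[u])^k$ to $[F\circ u]$.

*Proof.* Faà di Bruno's formula reads
$$\frac{(F\circ u)^{(j)}}{j!}=\sum_{k=1}^j\frac1{k!}\sum_{\substack{j_1+\dots+j_k=j\\j_i\ge1}}D^kF(u)\Big[\frac{u^{(j_1)}}{j_1!},\dots,\frac{u^{(j_k)}}{j_k!}\Big].$$
Each term has norm at most $K^k\big(k!\prod_ij_i!\big)^{\beta-1}\prod_i[u]_{j_i}$.

It remains to see that $k!\prod_ij_i!\le j!$. There are $j!/\prod_ij_i!$ ordered partitions of $\{1,\dots,j\}$ with block sizes $j_i$. There are at least $k!$ of them, because $1,\dots,k$ can be placed in distinct blocks in any order. $\square$

**Lemma D.2 (least squares).** Let $y_t=f^\star(x_t)+\xi_t$ for $t\le n$, where the $x_t$ are i.i.d. The $\xi_t$ are independent centered Gaussian vectors with covariance at most $I$, independent of the inputs. Let $\hat f$ minimize the squared loss over a finite class $\mathcal F$. If $f^\star$ and all members of $\mathcal F$ have pointwise norm at most one, then
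$$\mathbb E\|\hat f-f^\star\|_{L^2}^2\le11\Big(\frac{\log|\mathcal F|}{n}+\min_{f\in\mathcal F}\|f-f^\star\|_{L^2}^2\Big).$$

*Proof.* Let $X_t(f)=\|y_t-f(x_t)\|^2-\|\xi_t\|^2$ and $u=\|f(x_t)-f^\star(x_t)\|^2\in[0,4]$. The Gaussian moment generating function gives
$$\mathbb E[e^{-X_t(f)/4}\mid x_t]\le e^{-u/8}\le1-u/11 .$$
So the variable $Y(f)=\frac n{11}\|f-f^\star\|_{L^2}^2-\frac14\sum_tX_t(f)$ satisfies $\mathbb Ee^{Y(f)}\le1$. Jensen's inequality gives $\mathbb EY(\hat f)\le\log|\mathcal F|$.

For every fixed $f\in\mathcal F$, we have $\sum_tX_t(\hat f)\le\sum_tX_t(f)$, and the right side has mean $n\|f-f^\star\|_{L^2}^2$. Combining the two bounds proves the lemma. $\square$
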